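# Variable Selection with Bayesian Forests below the Estimation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing selection theory for Bayesian forests asks each active covariate to contribute more than the error of estimating the whole regression surface. It also requires the surface to be smooth, to be hard to approximate, and to involve boundedly many covariates. We construct a spike-and-forest prior for which all four requirements can be dropped when the covariates are independent. For every bounded regression function and every dimension $p$, the expected posterior probability that some tree splits on a noise covariate is $O(1/n)$. Each active covariate is selected at a threshold governed by its own effect, however rough the rest of the surface is. Monotone effects are found at size $\sqrt{\log(np)/n}$. Effects that are $\alpha$-Hölder in $d$ variables are found at height $\{\log(np)/n\}^{\alpha/(2\alpha+d)}$. The second threshold is minimax optimal, and so is the first when $p\ge n$. The same posterior contracts adaptively and controls the number of leaves. For arbitrary fixed designs we prove consistency at the estimation rate, and we show that no procedure can extend our sharper guarantees to general dependent designs.

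**Keywords:** BART, Consistency, Minimax Separation, Spike-and-Slab, Variable Selection

## 1. Perspectives on Weak Signals in Non-parametric Selection

In a well-conditioned linear model with few active predictors, spike-and-slab posteriors find coefficients of order $\sqrt{\log p/n}$ (Castillo et al., 2015). The guarantees for Bayesian forests are much weaker. They derive selection from posterior contraction, so even a covariate that enters linearly must exceed a non-parametric estimation rate.

Contraction of sum-of-trees posteriors (Chipman et al., 2010) is well understood (Ročková and van der Pas, 2020; Jeong and Ročková, 2023). Selection was taken up by Liu, Ročková and Wang (2021), henceforth LRW. Their Theorem 4.3 states that a spike-and-forest posterior recovers the active set and the order of the forest size. It assumes an $\alpha$-Hölder surface in $q_0=O(1)$ variables and $q_0\log p\le n^{q_0/(2\alpha+q_0)}$. It also assumes a gap of order

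$$
n^{-\alpha/(2\alpha+q_0)}\sqrt{\log n}\tag{1}
$$

between the truth and every forest that omits an active covariate or has too few leaves.

Related Bayesian results have similar limitations. The general theory of Yang and Pati (2017) needs a gap above the contraction rate. Jiang and Tokdar (2021) treat Gaussian processes with independent Gaussian covariates and a fixed truth whose smoothness is bounded on both sides. Shang and Li (2014) assume additivity. Park et al. (2025) screen the components of an ANOVA forest by thresholding them above the global rate.

Procedures designed only for selection can do better. Comminges and Dalalyan (2012) obtain $L^2$ separation rates below the estimation rate. Decision stumps detect monotone marginal effects from few observations (Kazemitabar et al., 2017; Klusowski and Tian, 2021; Banihashem et al., 2023). These methods do not provide a posterior for the surface.

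We show that one forest posterior can estimate the surface adaptively and also detect effects far below (1). Our prior differs from that of LRW, and our sharpest results assume independent covariates. In return, false positives are excluded with no smoothness or gap condition, each active covariate gets its own threshold, $\log p$ may be any $o(n)$, and $q_0$ may grow polynomially. To our knowledge, this is the first selection theorem for a forest posterior at signal levels below its contraction rate.

The main proofs compare each forest with a modified copy of itself, in the spirit of the set-to-set comparisons of Hoffmann et al. (2015). To remove noise covariates, we average them out. To add a missing covariate, we append a few trees. The approximation error of the remaining trees enters neither comparison.

Section 2 defines the prior, Section 3 states the results and Section 4 discusses their limits. All proofs are in the Supplemental Materials.

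### 1.1. Notation

We write $\langle f,g\rangle=\sum_{i=1}^n f(x_i)g(x_i)$ and $\|f\|^2=\langle f,f\rangle=n\|f\|_n^2$. For a random design, $\|\cdot\|_1$ and $\|\cdot\|_2$ are population norms. For $\alpha\in(0,1]$, the class $\mathcal H^\alpha(H)$ consists of the functions with $|f(x)-f(x')|\le H\|x-x'\|_\infty^\alpha$. The letter $C$ denotes universal constants that may change between lines. Posteriors $\Pi(\cdot\mid Y)$ are also conditional on the design.

## 2. Bayesian Subset Selection with Forests

We observe

$$
Y_i=f_0(x_i)+\varepsilon_i,\qquad x_i\in[0,1]^p,\quad 1\le i\le n,
$$

where the errors are independent standard normal variables, independent of the design. As in the theory of LRW, the variance is known. Our standing assumptions are that $f_0$ is measurable, that it depends only on a set $S_0$ of $q_0\le n$ coordinates, and that $\|f_0\|_\infty\le R$ for a hyperparameter $R\in[1,n]$. All of these may change with $n$.

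### 2.1. Forests with Interaction-Weighted Regularization

Trees use rules $x_j\le c$, where $c$ is $-\infty$ or one of the $n$ order statistics of column $j$. Empty leaves are allowed. We view a tree as a function on the grid $\mathbb X=\prod_j\{x_{1j},\dots,x_{nj}\}$. Any tree with arbitrary cut points agrees on $\mathbb X$ with one of these trees of the same shape.

A forest $f$ is the sum of a finite, possibly empty, sequence $\mathcal E$ of trees with leaf heights $B$. Let $S$ be the set of covariates on which it splits. If tree $t$ has $K^t$ leaves and splits on $d^t$ distinct covariates, the size and the *weight* of the forest are

$$
K=\sum_tK^t,\qquad W=\sum_t4^{d^t}\,d^t!\,K^t .
$$

The two are of the same order when the $d^t$ are bounded. The factor in $W$ ensures that averaging a covariate out of a tree at least halves its weight.

Let $A_j$ average a function over the $n$ observed values of coordinate $j$, and put $A_J=\prod_{j\in J}A_j$. Such averages also underlie partial dependence plots (Friedman, 2001) and the centering used by Park et al. (2025).

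LRW work with uniformly bounded forests in their proofs. We need a finer truncation, built on the variation norm of Barron (1993). For a rectangle $\Omega\subseteq\mathbb X$, let $d(\Omega)$ be the number of coordinates it restricts. Define $\|f\|_*$ as the smallest $t$ for which

$$
f=\sum_kc_k\mathbb 1_{\Omega_k}+g,\qquad \sum_k|c_k|\{1+d(\Omega_k)\}\le tR,\qquad \|g\|_\infty\le t/8 .\tag{2}
$$

This is a norm with $\|f\|_*\le8\|f\|_\infty$, and every $A_j$ is a contraction for it. With $r(k)=2-1/\log(k+e)$, set

$$
\mathcal F=\{f:\ \|A_{J^c}f\|_*\le r(|J|)\text{ for every }J\subseteq\{1,\dots,p\}\}.
$$

The set $\mathcal F$ is convex, is mapped into itself by each $A_j$, and lies between the $\|\cdot\|_*$-balls of radii 1 and 2. In particular, $\|f\|_\infty\le3R$ on $\mathcal F$. Since $r$ is strictly increasing, there is always room for a small centered effect of one more covariate.

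The prior is

$$
\Pi(\mathcal E,dB)\ \propto\ e^{-a|S|-b\,\eta^{|S|}W}\ \mathbb 1\{|S|\le n,\ f\in\mathcal F\}\prod_{\text{leaves}}\mu(d\beta),\qquad \mu=\tfrac12\delta_0+\tfrac12\mathcal N(0,1).\tag{3}
$$

Here $b=C_0R^2\log n$, $a\ge C_0R^2\log(np)$ and $\eta\ge1$, and $C_0$ is a sufficiently large universal constant. The *default prior* takes $a=C_0R^2\log(np)$ and $\eta=1$. It uses no knowledge of the smoothness, the sparsity or the covariate distribution.

## 3. Selection Consistency for Bayesian Forests

We begin with arbitrary designs, where a contraction argument suffices. The main results follow in Sections 3.2 and 3.3.

### 3.1. The Case of Arbitrary Designs

Define

$$
\mathcal L=\|f-f_0\|^2+b\eta^{|S|}W+a|S\setminus S_0|,\qquad
\epsilon_n=\Big(\frac{b\eta^{q_0}}n\Big)^{\alpha/(2\alpha+q_0)},\qquad K_*=\epsilon_n^{-q_0/\alpha}.
$$

**Theorem 3.1.** *Let $f_0\in\mathcal H^\alpha(H)$ with $\|f_0\|_\infty\le H$ and $q_0\ge1$. There is a constant $M=M(\alpha,H,q_0)$ such that the following holds for every design when $R\ge M$ and $\epsilon_n\le1/M$.*

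*(a) We have $\mathbb E\,\Pi[\mathcal L>M(n\epsilon_n^2+a|S_0\setminus S|)\mid Y]\le C/n$.*

*(b) Suppose that $\mathcal L>M(n\epsilon_n^2+aq_0)$ for every forest that omits an active covariate. Suppose also that one of the following holds:*

- *(i) $a>Mn\epsilon_n^2$;*
- *(ii) for some $c_0>0$, every forest with $1\le K\le K_*$ leaves has $\|f-f_0\|_n\ge c_0K^{-\alpha/q_0}$, and $\eta$ exceeds a constant depending on $(\alpha,H,q_0,c_0)$.*

*Then*

$$
\mathbb E\,\Pi\big[S=S_0,\ \|f-f_0\|_n^2\le M\epsilon_n^2,\ K\le MK_*\,\big|\,Y\big]\ge1-C/n.\tag{4}
$$

*Under (ii), $K$ is also bounded below by a constant multiple of $K_*$ on this event.*

*Proof.* Section S.1.2.

**Remark 3.1 (Relation to LRW).** Take $R=\eta=\log\log n$ and the smallest allowed $a$. This choice does not involve $(\alpha,H,q_0)$. In the regime of LRW, both $\epsilon_n$ and $\sqrt{a/n}$ are then of smaller order than (1). Their gap condition for omitted covariates therefore implies ours.

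Condition (ii) is a self-similarity condition that replaces their requirement on small forests. Read literally, that requirement forces the Hölder constant to diverge. The reason is that a regular histogram with any fixed multiple of $n^{q_0/(2\alpha+q_0)}$ cells has error $O(n^{-\alpha/(2\alpha+q_0)})$, which is below (1).

### 3.2. The Case of Exchangeable Noise Covariates

Condition (i) needs a polynomially large price per covariate, and condition (ii) needs a lower bound on roughness. Neither is required under the null hypothesis that underlies permutation importance (Breiman, 2001).

**Theorem 3.2.** *Suppose that the law of the design matrix does not change when the entries of any one column $j\notin S_0$ are permuted. Then, under the prior (3),*

$$
\mathbb E\,\Pi[S\not\subseteq S_0\mid Y]\le C/n .
$$

*Proof.* Section S.1.3.

The bound is uniform over $p$ and over all $f_0$ that satisfy the standing assumptions. The active columns may be fixed or arbitrarily dependent. Together with Theorem 3.1(a), it gives (4) without (i) or (ii). The gap condition then needs to be checked only for forests with $S\subsetneq S_0$.

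**Remark 3.2 (Correlated noise covariates).** Replace $\mathcal F$ by the ball $\{\|f\|_*\le2\}$. Theorem 3.2 then needs only invariance under a common permutation of the inactive columns, which may be arbitrarily dependent on one another. The proof is unchanged once the operator $A$ of Section S.1.3 is taken to be the average over the $n$ rows of the inactive block.

### 3.3. Selection below the Estimation Rate

From now on, the rows of the design are independent copies of a vector $X$. We write $X_{-j}$ for $X$ without coordinate $j$, and we put

$$
\omega=\frac{r'(q_0)}{16}=\frac1{16(q_0+e)\log^2(q_0+e)}.
$$

#### 3.3.1. Identifiability

We ask only that some part of the effect of a covariate can be captured by a cheap forest.

**Definition 3.1 (Witness).** A *witness* for $j\in S_0$ is a non-random, non-empty forest $h$, with arbitrary cut points, covariates in $S_0$ and heights in $[-1,1]$, that has two properties. First, $\mathbb E[h\mid X_{-j}]=0$ and $\|h\|_\infty\le\omega$. Second, for some function $\psi$ of $x_{-j}$,

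$$
\gamma:=\mathbb E[hf_0]\ \ge\ \max\Big\{4\,\mathbb Eh^2,\ \ \tfrac12\,\mathbb E|h(f_0-\psi)|,\ \ C_1\frac{\operatorname{pen}(h)}n\Big\}.\tag{5}
$$

Here $\operatorname{pen}(h)=a|S(h)|+bW(h)$, and $C_1$ is a sufficiently large universal constant.

The first bound in (5) fixes the scale of $h$, and the second limits cancellation in $\mathbb E[hf_0]$. The third says that $h$ explains more than it costs under the prior.

#### 3.3.2. The Main Result

**Theorem 3.3.** *Suppose that $X_j$ is independent of $X_{-j}$ for each $j\notin S_0$. Let $S_1$ be the set of those $j\in S_0$ that have a witness and for which $X_j$ is independent of $X_{-j}$. Under the default prior,*

$$
\mathbb E\,\Pi[S_1\subseteq S\subseteq S_0\mid Y]\ge1-C/n .
$$

*Proof.* Section S.1.4.

Explicit thresholds can be given in terms of the *total effect* of covariate $j$, which is $\tau_j(x)=f_0(x)-\mathbb Ef_0(X_j,x_{-j})$.

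**Theorem 3.4.** *Let $X$ have independent coordinates with densities at least $\kappa>0$ on $[0,1]$, and use the default prior. A covariate $j\in S_0$ has a witness in each of the following cases.*

*(A) The function $f_0$ is monotone in $x_j$, in the same direction for all $x_{-j}$, and*

$$
\|\tau_j\|_1\min\{\|\tau_j\|_1,\omega\}\ge M'a/n .
$$

*(B) The effect $\tau_j\in\mathcal H^\alpha(H)$ depends on $d$ coordinates, and*

$$
\min\{\|\tau_j\|_\infty,\omega\}\ge M'(a/n)^{\alpha/(2\alpha+d)} .
$$

*(C) The effect $\tau_j\in\mathcal H^\alpha(H)$ depends on $d$ coordinates, and*

$$
\|\tau_j\|_2^2\min\{1,\omega/\|\tau_j\|_\infty\}\ge M'\{(b/n)^{2\alpha/(2\alpha+d)}+a/n\}.
$$

*The constant $M'$ is universal in (A). In (B) and (C) it depends only on $(\alpha,d,H,\kappa)$. The case and its parameters may vary with $j$.*

*If each active covariate falls under one of these cases, then $\mathbb E\,\Pi[S=S_0\mid Y]\ge1-C/n$. If the hypotheses of Theorem 3.1(a) also hold, then so does (4).*

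*Proof.* Section S.1.5.

For bounded $q_0$ and $R$, and $\log p=o(n)$, the thresholds compare as follows.

| Result | Measure of signal | Sufficient order |
|---|---|---|
| LRW | $L^2$ gap | $n^{-\alpha/(2\alpha+q_0)}\sqrt{\log n}$ |
| (A) | $L^1$ norm of $\tau_j$ | $\sqrt{\log(np)/n}$ |
| (B) | supremum norm of $\tau_j$ | $\{\log(np)/n\}^{\alpha/(2\alpha+d)}$ |
| (C) | $L^2$ norm of $\tau_j$ | $(\log n/n)^{\alpha/(2\alpha+d)}+\sqrt{\log(np)/n}$ |

In the first row, $\alpha$ and $q_0$ describe the whole surface. In the last two rows, $\alpha$ and $d\le q_0$ describe only $\tau_j$. Case (A) requires no smoothness and allows interactions of any order.

**Example 3.1.** Let $X$ be uniform, let $R=4$, and consider Friedman's test function with free coefficients $|\beta_k|\le1$:

$$
f_0(x)=\beta_1\sin(\pi x_1x_2)+\beta_2(x_3-\tfrac12)^2+\beta_3x_4+\beta_4x_5 .
$$

The gap (1) calls for coefficients of order $n^{-1/7}\sqrt{\log n}$. Our posterior selects exactly these five covariates once $\min_k|\beta_k|$ exceeds a constant multiple of $\sqrt{\log(np)/n}$ (see Section S.1.5).

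For an example with growing sparsity, take $f_0(x)=g(q_0^{-1}\sum_{j\in S_0}x_j)$ with $|g|\le R$ and $g'\ge1$. Then $\|\tau_j\|_1\ge1/(6q_0)$. Case (A) gives exact selection whenever $q_0\log(q_0+e)=o(\sqrt{n/\log(np)})$.

### 3.4. Limits for Arbitrary Procedures

The next theorem applies to every randomized selector $\widehat S$, and hence to a draw from any posterior.

**Theorem 3.5.** *(a) Fix $\alpha$, $d$ and $H$, and let $X$ be uniform. There is $c>0$ such that the following holds for large $n$ and all $p\ge d$ with $\log(np)\le n$. Every selector has $\mathbb P(\widehat S\ne S_0)\ge1/4$ for some $f_0\in\mathcal H^\alpha(H)$ with $\|f_0\|_\infty\le1$, $q_0\le d$ and*

$$
\|\tau_j\|_\infty\ge c\{\log(np)/n\}^{\alpha/(2\alpha+d)}\quad\text{for all }j\in S_0 .
$$

*(b) Let $X$ be uniform and $16\le p\le e^n$. Every selector has $\mathbb P(\widehat S\ne S_0)\ge1/4$ for one of the functions $f_0(x)=x_j\sqrt{\log p/n}$.*

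*(c) Suppose that $\mathbb P(2\in\widehat S)\ge2/3$ whenever $X$ is uniform and $f_0(x_1,x_2)$ is bounded by one, is non-decreasing in $x_2$ and has $\|\tau_2\|_1\ge1/3$. Then $\mathbb P(2\in\widehat S)\ge1/2$ for some design density with values in $[1/2,3/2]$ and some $f_0$, bounded by one, that depends on $x_1$ alone.*

*Proof.* Section S.1.6.

Thus threshold (B) has the optimal order, and so does threshold (A) when $p$ is at least a fixed power of $n$. Part (c) shows that no method can combine the power in (A) with a version of Theorem 3.2 for all designs with densities bounded above and below.

## 4. Discussion

A forest posterior can decide whether a covariate matters at a finer resolution than it estimates the surface. With independent covariates, a price of order $\log(np)$ per covariate excludes all noise variables and still admits effects of parametric size.

The results have several limits. They concern the truncated prior (3), and we make no claim about default BART or about the cost of sampling. Adaptive estimation over all Hölder balls requires $R\to\infty$, however slowly, which multiplies the logarithms by $R^2$. Selection alone needs only $R\ge\|f_0\|_\infty$. Finally, threshold (C) improves on (1), but it does not reach the $L^2$ separation rate that Comminges and Dalalyan (2012) obtain in white noise with quadratic statistics.

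# Supplemental Materials

## S.1. Theory

### S.1.1. Preliminary Bounds

By enlarging $C$, we may assume $n\ge64$ when proving Theorems 3.1–3.4. Let $Q$ be the unnormalized measure on the right of (3), and let $\ell(f)=\langle Y,f\rangle-\|f\|^2/2$. The posterior is proportional to $e^{\ell}\,dQ$. The event $G=\{\sum_i\varepsilon_i^2\le4n\}$ satisfies $\mathbb P(G^c)\le e^{-n/2}$. We use five elementary facts.

**(P1) Counting.** At most $n^{6W}$ sequences of tree shapes have weight $W$ and use covariates from a given pool of size at most $2n$. Listing the nodes in preorder determines the sequence. The list has at most $2W$ symbols, from an alphabet of size $2n(n+1)+2\le n^3$ that includes a leaf symbol and a blank. In particular, $Q$ is finite. Also, at most $(q_0n^2)^d\le n^{3d}$ non-empty rectangles restrict exactly $d$ coordinates, all of them in $S_0$.

**(P2) Nets.** A set of functions bounded by $6R$ in a $k$-dimensional space contains an $n^{-2}$-net, in supremum norm, of size at most $(1+12Rn^2)^k\le n^{6k}$.

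**(P3) Continuity.** On $G$, if $\|f\|_\infty\le10R$ and $\|f-f'\|_\infty\le4n^{-2}$, then $|\ell(f)-\ell(f')|\le C$. This follows from $\sum_i|Y_i|\le(R+2)n$ and $R\le n$.

**(P4) Heights.** If $|\beta|\le R$, then $\mu([\beta-n^{-6},\beta+n^{-6}])\ge e^{-b}$. If $\beta\sim\mu$, the law of $\rho\beta$ is at most $\rho^{-1}\mu$ for $0<\rho\le1$, and at most $2\mu$ for $\rho=0$.

**(P5) Averaging a tree.** Let a tree have $k$ leaves and $d$ covariates, at least one of which is in a set $N$. For each leaf $\Omega$ we have $A_N\mathbb 1_\Omega=\rho\mathbb 1_{\Omega'}$, where $\rho\in\{0\}\cup[n^{-d},1]$ and $\Omega'$ drops the restrictions in $N$. A multiple of $\mathbb 1_{\Omega'}$ is a tree with at most $d-1$ covariates and $2d-1$ leaves, all but one of height zero. So $A_N$ turns the tree into $k$ trees whose total weight is at most

$$
k(2d-1)4^{d-1}(d-1)!\le\tfrac12\,4^dd!\,k .
$$

The following oracle inequality uses the standard fractional-moment argument (Barron and Cover, 1991).

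**Lemma S.1.** *Fix the design. Let $f^*$ be a forest with covariates $S^*\subseteq S_0$, weight $W^*\le n$, heights in $[-R,R]$ and $\|f^*\|_*\le1/2$. Put $D=\|f^*-f_0\|^2+b\eta^{q_0}W^*+b$. Then*

$$
\mathbb E\,\Pi\big[\mathcal L>32(D+a|S^*\setminus S|)\,\big|\,Y\big]\le C/n .
$$

*Proof.* Moving each height of $f^*$ by at most $n^{-6}$ changes the function by at most $n^{-5}$, so the result stays in $\mathcal F$. By (P3) and (P4), on $G$,

$$
\int e^\ell dQ\ge C^{-1}\exp\{\ell(f^*)-a|S^*|-2b\eta^{q_0}W^*\}.
$$

For each sequence of shapes, use (P2) to split the forests in $\mathcal F$ into at most $n^{6W}$ cells, each within $n^{-2}$ of a center $u$. A Gaussian integral gives

$$
\mathbb Ee^{\{\ell(u)-\ell(f^*)\}/4}
=e^{\|u-f^*\|^2/32-\|u-f_0\|^2/8+\|f^*-f_0\|^2/8}
\le e^{-\|u-f_0\|^2/16+3\|f^*-f_0\|^2/16}.
$$

A probability is at most its fourth root. Hence

$$
\mathbb E[\mathbb 1_G\Pi(\text{cell}\mid Y)]\le C\exp\Big\{-\frac{\|u-f_0\|^2}{16}-\frac{b\eta^{|S|}W}4-\frac{a(|S|-|S^*|)}4+\frac D2\Big\}.
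$$

If the cell meets the event in the lemma, then

$$
\frac{\|u-f_0\|^2}{16}+\frac{b\eta^{|S|}W}8+\frac{a|S\setminus S^*|}8\ge D+a|S^*\setminus S|-1 .
$$

Such a cell therefore contributes at most $C\exp\{-D/2-bW/8-a|S\triangle S^*|/8\}$. By (P1), the total is at most

$$
Ce^{-b/2}(1+e^{-a/8})^p\sum_{W\ge0}n^{12W}e^{-bW/8}\le C/n.\qquad\square
$$

For the empty forest $f^*$ we have $D\le nR^2+b$, so $32D\le bn$. The lemma then gives

$$
\mathbb E\,\Pi[W>n\mid Y]\le C/n.\tag{S1}
$$

### S.1.2. Proof of Theorem 3.1

Let $f^*$ be the regular histogram on $S_0$ with $\lceil\epsilon_n^{-1/\alpha}\rceil$ bins per axis that equals $f_0$ at the cell centers. Then $\|f^*-f_0\|_\infty\le H\epsilon_n$ and $W^*\le8^{q_0}q_0!K_*$. Since $b\eta^{q_0}K_*=n\epsilon_n^2$, for large $M$ we have $W^*\le n$ and $32D\le Mn\epsilon_n^2$.

Choose an integer $m_0$ with $Hm_0^{-\alpha}\le1/32$. For large $M$, the histogram with $m_0$ bins per axis is within $1/16$ of $f^*$. Its coefficient sum in (2) is at most $Hm_0^{q_0}(1+q_0)\le R/2$. Thus $\|f^*\|_*\le1/2$, and Lemma S.1 gives (a).

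Outside the event in (a), the gap condition forces $S\supseteq S_0$, and then $\mathcal L\le Mn\epsilon_n^2$. This gives the bounds on the error and the size in (4). Under (i), it also gives $S=S_0$.

Under (ii), suppose that $|S|>q_0$. Then $K\le MK_*/\eta\le K_*$, so

$$
\|f-f_0\|_n^2\ge c_0^2(\eta/M)^{2\alpha/q_0}\epsilon_n^2 .
$$

For large $\eta$, this contradicts $\|f-f_0\|_n^2\le M\epsilon_n^2$. Finally, (ii) and the same error bound imply $K\ge\min\{1,(c_0^2/M)^{q_0/(2\alpha)}\}K_*$. $\square$

### S.1.3. Proof of Theorem 3.2

By the invariance assumption, we may fix the design and apply independent uniform permutations to its inactive columns. These permutations change neither $\mathbb X$ nor $Q$. Write $A=A_{S_0^c}$.

Let $Q_0$ be the restriction of $Q$ to $\{S\subseteq S_0\}$, and let $\Pi_0\propto e^\ell dQ_0$ be the corresponding posterior. It depends on the errors but not on the permutations.

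Carlen et al. (2006, Theorem 1.1 and display (1.4)) prove that, for a uniform permutation $\sigma$ of $\{1,\dots,n\}$ and non-negative functions $F_i$,

$$
\mathbb E\prod_iF_i(\sigma(i))\le\prod_i\Big\{\frac1n\sum_kF_i(k)^2\Big\}^{1/2}.
$$

Apply this to one inactive column after another. For non-negative functions $F_i$ on $\mathbb X$ that do not depend on the permutations, we obtain

$$
\mathbb E_{\rm perm}\prod_iF_i(x_i)\le\prod_i\{(AF_i^2)(x_i)\}^{1/2}.\tag{S2}
$$

#### S.1.3.1. Likelihood Ratio Bound

**Lemma S.2.** *Let $h$ be a fixed function on $\mathbb X$ with $Ah=0$ and $\|h\|_\infty\le6R$. Put $\Lambda(h)=\int e^{\ell(f+h)-\ell(f)}d\Pi_0(f)$ and $\theta=1/(648R^2)$. Then $\mathbb E\Lambda(h)^\theta\le2n^2$.*

*Proof.* Put $v_i=(Ah^2)(x_i)$ and $V=\sum_iv_i$. These quantities are non-random.

Every $f$ in the support of $\Pi_0$ has a decomposition (2) with $t=2$. After applying $A$, its rectangles and its remainder $g_f$ involve only active coordinates, and $\|g_f\|_\infty\le1/4$. Among such decompositions we take the remainder of least Euclidean norm, which makes $g_f$ measurable in $f$. Define

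$$
Z=\max_\Omega\frac{2R\,|\langle\mathbb 1_\Omega,h\rangle|}{1+d(\Omega)},
$$

where the maximum is over rectangles in the active coordinates. Since $\ell(f+h)-\ell(f)=\langle Y-f,h\rangle-\|h\|^2/2$, we have $\Lambda(h)\le\Lambda_1\Lambda_2$ with

$$
\Lambda_1=\int e^{-\langle g_f,h\rangle-\|h\|^2/8-V/8}\,d\Pi_0(f),\qquad
\Lambda_2=e^{\langle Y,h\rangle+Z-3\|h\|^2/8+V/8}.
$$

*The first factor.* For $|s|\le1/2$ and all real $z$,

$$
e^{sz-z^2/4}\le1+sz+s^2z^2 .
$$

If $sz\le1$, this follows from $e^x\le1+x+x^2$. Otherwise the left side is at most $e^{s^2}<3$.

Condition on the errors and take $s=-2g_f(x_i)$. As $Ah=0$, the average of $e^{sh-h^2/4}$ over the inactive coordinates of $x_i$ is at most $1+v_i/4$. Fubini's theorem and (S2) give $\mathbb E\Lambda_1\le1$.

*The second factor.* Put $\vartheta=2\theta$. The inequality $x/(1+d)\le t+\{x-(1+d)t\}_+$, with $t=4\log n$, gives

$$
e^{\vartheta Z}\le n^4\Big\{1+\sum_{\Omega,\pm}n^{-4\{1+d(\Omega)\}}e^{\pm2R\vartheta\langle\mathbb 1_\Omega,h\rangle}\Big\}.
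$$

By (P1), the coefficients inside the braces sum to at most 2. Integrating out the errors produces a factor $e^{\vartheta^2\|h\|^2/2}\le e^{\vartheta\|h\|^2/8}$. Therefore

$$
\mathbb E\Lambda_2^\vartheta\le2n^4\sup_{y\in[-3R,3R]^n}\mathbb E_{\rm perm}\exp\big\{\vartheta\big(\langle y,h\rangle-\|h\|^2/4+V/8\big)\big\}.
$$

The function $\xi_i=2\vartheta(y_ih-h^2/4)$ satisfies $|\xi_i|\le9\vartheta R|h|\le1$. Hence

$$
(Ae^{\xi_i})(x_i)\le1-\vartheta v_i/2+81\vartheta^2R^2v_i=1-\vartheta v_i/4 .
$$

By (S2), the supremum is at most 1.

The Cauchy–Schwarz and Jensen inequalities now give $\mathbb E\Lambda(h)^\theta\le(\mathbb E\Lambda_1)^{\theta}(\mathbb E\Lambda_2^{\vartheta})^{1/2}\le2n^2$. $\square$

#### S.1.3.2. Prior Mass Comparison

By (S1), it suffices to consider forests with $W\le n$ and $N=S\setminus S_0\ne\emptyset$. Group them into classes according to the shapes and positions of the trees that split on an inactive covariate. Let $U\ge1$ be the total weight of those trees. There are at most $n^U$ choices of positions. By (P1), at most $n^{7U}$ classes have a given pair $(N,U)$.

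Fix a class. Delete those trees, and append the trees that (P5) produces from them. This sends $f$ to a representation of $Af\in\mathcal F$, and it is one-to-one on shapes within the class. It removes the covariates in $N$ and lowers the weight by at least $U/2$.

By (P4), the rescaled heights contribute a factor of at most $n^U$, and the new zero heights contribute at most $2^{U/2}$. The image of $Q$, restricted to the class, is thus bounded by

$$
e^{-a|N|-bU/2}\,n^{2U}\,Q_0 .
$$

The other trees cancel in $f-Af$. Within the class, these differences therefore lie in a space of dimension at most $U$. They are bounded by $6R$ and annihilated by $A$. Let $\mathcal N$ be a net for them as in (P2). Using (P3) and $\int e^\ell dQ\ge\int e^\ell dQ_0$, we get, on $G$,

$$
\Pi(\text{class}\mid Y)\le Ce^{-a|N|-bU/2}n^{2U}\sum_{h\in\mathcal N}\Lambda(h).
$$

We bound this probability by its $\theta$-th power, use the subadditivity of $x\mapsto x^\theta$, and apply Lemma S.2. Summing over the classes gives

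$$
\mathbb E\big[\mathbb 1_G\Pi(S\not\subseteq S_0,\ W\le n\mid Y)\big]\le C\sum_{N\ne\emptyset}e^{-\theta a|N|}\sum_{U\ge1}n^{17U}e^{-\theta bU/2}.
$$

For large $C_0$ we have $\theta a\ge\log(np)$ and $\theta b\ge36\log n$. The first sum is then at most $2/n$, and the second is at most 1. $\square$

### S.1.4. Proof of Theorem 3.3

Theorem 3.2 applies under the stated independence. Fix $j\in S_1$ with witness $h$, and let $E_j=\{S\subseteq S_0\setminus\{j\},\ W\le n\}$. In view of (S1) and $q_0\le n$, it suffices to prove $\mathbb E\,\Pi(E_j\mid Y)\le Cn^{-2}$.

Let $\hat f$ be the posterior mean conditional on $E_j$. For forests in $E_j$, membership in $\mathcal F$ does not depend on column $j$, because coordinate $j$ can be averaged out of (2). Thus $\hat f$ is measurable with respect to the $\sigma$-field $\mathcal A$ generated by $Y$ and the other columns. By convexity, $\|\hat f\|_*\le2$.

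#### S.1.4.1. Appending the Witness

Put $\tilde h=h-A_jh$. Trees of $h$ that do not split on $j$ cancel in this difference. By (P5), $\tilde h$ is a forest that splits on $j$, has heights in $[-1,1]$, and has weight at most $3W(h)/2$. This weight is at most $n$, since $C_1bW(h)\le n\gamma\le nR$. Moreover, $A_j\tilde h=0$ and $\|\tilde h\|_*\le16\omega=r'(q_0)$.

Take a forest $f\in E_j\cap\mathcal F$ and multiply its heights by $1-n^{-3}$. Then append the trees of $\tilde h$, with each height moved by at most $n^{-6}$. The result is

$$
f'=(1-n^{-3})f+\tilde h+u,\qquad\|u\|_\infty\le n^{-5},\qquad\|u\|_*\le n^{-3}.
$$

We claim that $f'\in\mathcal F$. If $j\notin J$, then $A_{J^c}\tilde h=0$, and $r\ge1$ gives $\|A_{J^c}f'\|_*\le r(|J|)$. If $j\in J$, put $k=|J\cap S(f)|$, so that $k+1\le\min\{|J|,q_0\}$. Since $r$ is increasing and concave,

$$
\|A_{J^c}f'\|_*\le r(k)+r'(q_0)\le r(k+1)\le r(|J|).
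$$

This proves the claim.

The construction is one-to-one on shapes. By (P4), the rescaling retains a factor of at least $(1-n^{-3})^n\ge1/2$ of the prior mass. The new trees and their heights contribute a factor of at least $e^{-3\operatorname{pen}(h)}$. Also, $\|f'-(f+\tilde h)\|_\infty\le4n^{-2}$. By (P3) and Jensen's inequality, on $G$,

$$
\frac{\int e^\ell dQ}{\int_{E_j}e^\ell dQ}\ \ge\ C^{-1}\exp\Big\{\langle Y-\hat f,\tilde h\rangle-\tfrac12\|\tilde h\|^2-3\operatorname{pen}(h)\Big\}.\tag{S3}
$$

#### S.1.4.2. The Gain in Likelihood

Put $v=\mathbb Eh^2$ and $\Delta=\sqrt{nv\log n}+\log n$. Each bound below fails with probability at most $Cn^{-2}$. We repeatedly use Bernstein's inequality together with $|h|\le1$.

First, each of the three sums

$$
\sum_ih(x_i)^2,\qquad\sum_i\mathbb E[h(x_i)^2\mid x_{i,-j}],\qquad\sum_i\mathbb E[h(x_i)^2\mid Y_i,x_{i,-j}]\tag{S4}
$$

is at most $2nv+C\log n$. Bernstein's inequality for $\langle f_0,h\rangle$, and a Gaussian tail bound for $\langle\varepsilon,h\rangle$ given the design, yield

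$$
\langle Y,h\rangle\ge n\gamma-CR\Delta.\tag{S5}
$$

Next, decompose $\hat f=\sum_kc_k\mathbb 1_{\Omega_k}+g$ as in (2) with $t=2$. We do this $\mathcal A$-measurably, using only coordinates in $S_0\setminus\{j\}$.

*The rectangles.* Given the columns other than $j$, the variables $h(x_i)$ are independent and centered. Apply Bernstein's inequality to each rectangle in these coordinates, with failure probability $2n^{-4\{1+d(\Omega)\}}$, and sum using (P1). This gives $|\langle\mathbb 1_\Omega,h\rangle|\le C\{1+d(\Omega)\}\Delta$ for all of them at once. Hence

$$
|\langle\hat f-g,h\rangle|\le CR\Delta.\tag{S6}
$$

*The remainder.* Given $\mathcal A$, the variables $h(x_i)$ are independent with means $\bar h_i=\mathbb E[h(x_i)\mid Y_i,x_{i,-j}]$, while $g$ is fixed and bounded by $1/4$. Unconditionally, the $|\bar h_i|$ are independent and identically distributed, with second moment at most $v$. Two applications of Bernstein's inequality give

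$$
\langle g,h\rangle\le\tfrac14\sum_i|\bar h_i|+C\Delta\le\tfrac n4\,\mathbb E|\bar h_1|+C\Delta .
$$

Let $\varphi$ be the standard normal density. Since $\mathbb E[h\mid X_{-j}]=0$ and $\int|\varphi'|=\sqrt{2/\pi}<0.8$,

$$
\mathbb E|\bar h_1|=\mathbb E\int\Big|\mathbb E\big[h\,\{\varphi(y-f_0)-\varphi(y-\psi)\}\,\big|\,X_{-j}\big]\Big|\,dy\le0.8\,\mathbb E|h(f_0-\psi)|\le1.6\gamma .
$$

Consequently,

$$
\langle g,h\rangle\le0.4\,n\gamma+C\Delta.\tag{S7}
$$

*The centering.* Here we use the independence of $X_j$ and $X_{-j}$. Given the other columns, $(A_jh)(x_i)$ is an average of $n$ independent centered terms, each with variance $\mathbb E[h(x_i)^2\mid x_{i,-j}]$. Bernstein's inequality for each $i$, combined with (S4), gives

$$
\|A_jh\|^2\le C\Delta^2/n\le C\log n .
$$

On $G$ we have $\|Y-\hat f\|\le6R\sqrt n$. It follows that

$$
|\langle Y-\hat f,A_jh\rangle|\le CR\Delta,\qquad\tfrac12\|\tilde h\|^2\le2nv+C\log n.\tag{S8}
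$$

Combine (S5)–(S8) with $v\le\gamma/4$. The exponent in (S3) is at least

$$
0.1\,n\gamma-CR\Delta-3\operatorname{pen}(h).
$$

By (5), $n\gamma\ge C_1\operatorname{pen}(h)\ge C_1R^2\log n$, so $R\Delta\le n\gamma(C_1^{-1/2}+C_1^{-1})$. For large $C_1$, the exponent is at least $n\gamma/20\ge2\log n$. Thus $\Pi(E_j\mid Y)\le Cn^{-2}$ outside an event of probability at most $Cn^{-2}$. $\square$

### S.1.5. Proof of Theorem 3.4

We construct a witness in each case. The remaining assertions then follow from Theorems 3.3 and 3.1(a).

**Case (A).** Suppose that $f_0$ is non-decreasing in $x_j$; otherwise reverse the sign of $h$. Let $z$ be the median of $X_j$. Put $\zeta=\mathbb 1\{x_j>z\}-\mathbb 1\{x_j\le z\}$ and $\psi=f_0(z,x_{-j})$. By monotonicity,

$$
\Gamma:=\mathbb E[\zeta f_0]=\mathbb E|f_0-\psi|\ge\|\tau_j\|_1/2 .
$$

Take the stump $h=s\zeta$ with $s=\min\{\Gamma/4,\omega\}$. Then $\gamma=s\Gamma=\mathbb E|h(f_0-\psi)|\ge4\mathbb Eh^2$, and $\operatorname{pen}(h)=a+8b\le9a$. So (5) holds for large $M'$.

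**Case (B).** Put $\delta=\min\{\|\tau_j\|_\infty,\omega\}$ and $m=\lceil(n/a)^{1/(2\alpha+d)}\rceil$. For large $M'$, the assumption implies $a\le n$ and $Hm^{-\alpha}\le\delta/4$.

Because $\tau_j$ is continuous and centered in $x_j$, there are two points, differing only in coordinate $j$, at which its values differ by at least $\delta$. Let $c$ be the midpoint of the two values. In the regular grid of mesh $1/m$ on the $d$ relevant coordinates, the points lie in cells $I\times\Omega$ and $I'\times\Omega$. We label these so that $\tau_j-c\ge\delta/4$ on the first and $\tau_j-c\le-\delta/4$ on the second.

With $\rho=\mathbb P(X_j\in I)$ and $\rho'=\mathbb P(X_j\in I')$, set

$$
h=\frac\delta{16}\min\{\rho,\rho'\}\Big(\frac{\mathbb 1_{I\times\Omega}}\rho-\frac{\mathbb 1_{I'\times\Omega}}{\rho'}\Big),\qquad\psi=f_0-\tau_j+c .
$$

Then $h$ is centered in $x_j$, $|h|\le\delta/16$, and $h(f_0-\psi)\ge\delta|h|/4\ge4h^2$ pointwise. This gives the first two bounds in (5), as well as

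$$
n\gamma\ge n\delta^2(\kappa/m)^d/32\ge M'^2(\kappa/2)^da/32 .
$$

The function $h$ is a sum of two trees, each with at most $2d+1$ leaves. Hence $\operatorname{pen}(h)$ is at most $a$ times a constant depending on $d$, and (5) follows.

**Case (C).** Put $\delta=\|\tau_j\|_2$ and $m=\lceil(n/b)^{1/(2\alpha+d)}\rceil$. On each cell $I\times\Omega$ of the regular grid, define

$$
h_0=\mathbb E[\tau_j(X_j,z_\Omega)\mid X_j\in I],
$$

where $z_\Omega$ is the center of $\Omega$. The histogram $h_0$ is centered in $x_j$ and bounded by $\|\tau_j\|_\infty$. For large $M'$, it satisfies $\|h_0-\tau_j\|_\infty\le Hm^{-\alpha}\le\delta/4$.

Take $h=sh_0$ with $s=\min\{1/10,\omega/\|\tau_j\|_\infty\}$, and let $\psi=f_0-\tau_j$. Then

$$
\gamma\ge\tfrac34s\delta^2,\qquad\tfrac12\mathbb E|h\tau_j|\le\tfrac58s\delta^2,\qquad4\mathbb Eh^2\le\tfrac58s\delta^2 .
$$

Finally, $\operatorname{pen}(h)\le ad+4^dd!\,bm^d$. This is at most $a+n(b/n)^{2\alpha/(2\alpha+d)}$ times a constant depending on $d$, so (5) holds. $\square$

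For Friedman's function in Example 3.1, each $\tau_j$ is a coefficient $\beta_k$ times a fixed non-zero Lipschitz function. A constant $m$ then achieves $\|h_0-\tau_j\|_\infty\le\delta/4$. The construction in case (C) gives $\gamma$ of order $\beta_k^2$ and $\operatorname{pen}(h)$ of order $a$, which proves the claim made there.

### S.1.6. Proof of Theorem 3.5

**Part (a).** We use the classical bump construction from supremum-norm testing (see Lepski and Tsybakov, 2000). Put $L=\log(np)$, $m=\lceil(n/L)^{1/(2\alpha+d)}\rceil$ and $c_1=\min\{H/2,1/4\}$. For a set $J$ of $d$ coordinates and a grid cube $\Omega$ of side $1/m$, let

$$
f_{J,\Omega}(x)=c_1\operatorname{dist}_\infty(x_J,\mathbb R^d\setminus\Omega)^\alpha .
$$

This function lies in $\mathcal H^\alpha(H)$ and has active set $J$. It satisfies $\|\tau_j\|_\infty\ge c_1(2m)^{-\alpha}/2$ for $j\in J$, which has the required order. Also, $n\|f_{J,\Omega}\|_2^2\le c_1^2L$.

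If $p\ge n$, choose one such function for each of $\lfloor p/d\rfloor$ disjoint sets $J$. Each model has Kullback–Leibler divergence at most $c_1^2\log p$ from the model $f_0=0$. Fano's inequality bounds the largest error probability below by

$$
1-\frac{c_1^2\log p+\log2}{\log\lfloor p/d\rfloor},
$$

which exceeds $1/4$ for large $n$.

If $p<n$, fix $J$ and mix uniformly over the $m^d$ cubes. The bumps have disjoint supports. The $\chi^2$-divergence of the mixture from the model $f_0=0$ is therefore

$$
m^{-d}\big\{(\mathbb Ee^{f_{J,\Omega}^2})^n-1\big\}\le m^{-d}n^{4c_1^2}\le\Big(\frac{2\log n}n\Big)^{1/3}n^{1/4}\longrightarrow0 .
$$

For large $n$, no test between $S_0=\emptyset$ and $S_0=J$ can have both error probabilities below $1/4$.

**Part (b).** Each of the $p$ models has Kullback–Leibler divergence $(\log p)/6$ from the model $f_0=0$. Fano's inequality gives an error probability of at least $1-1/6-\log2/\log p>1/4$.

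**Part (c).** As in Shah and Peters (2020), we hide the dependence at a scale that the sample cannot resolve. Let $\zeta=\mathbb 1\{x_2>1/2\}-\mathbb 1\{x_2\le1/2\}$. Split the range of $x_1$ into $m$ equal intervals, and consider two random models.

In the first model, $s(x_1)$ is an independent fair sign on each interval. The design density is $1+s(x_1)\zeta/2$, and $f_0=s(x_1)$.

In the second model, the design is uniform. Independently on each interval, $f_0$ equals $\zeta$, $1$ or $-1$, with probabilities $1/2$, $1/4$ and $1/4$.

Under both mixtures, the $x_{i1}$ are independent and uniform. Condition on values that fall in distinct intervals, an event of probability at least $1-n^2/m$. Under both mixtures, the observations are then independent and $x_{i2}$ is uniform. Given $x_i$, the value $f_0(x_i)$ equals $\zeta(x_i)$ with probability $3/4$ and $-\zeta(x_i)$ otherwise. The two laws of the data are therefore within $n^2/m$ in total variation.

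In the second model, $f_0$ is non-decreasing in $x_2$, and $\|\tau_2\|_1\to1/2$ in probability as $m\to\infty$. By assumption, $\mathbb P(2\in\widehat S)\ge2/3-o(1)$ under that mixture, and hence also under the first. For large $m$, some realization of the first model has $\mathbb P(2\in\widehat S)\ge1/2$. $\square$
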